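\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{ex}{Example}[section]

\newcommand{\bn}{\mathbf{n}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\binf}{\boldsymbol{\infty}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{\bf A short proof of the almost sure limit theorem\\
for maxima of mixing random fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
{\bf Abstract:} We give a short, self-contained proof of the almost sure limit
theorem of Pereira and Tan for the maximum of a nonstationary random field.
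It compares only rectangles of equal height or equal width. We keep two
assumptions that are implicit in their argument: the mixing condition $D$ holds
along with $D^*$, and the gaps in $D^*$ are not too long. They use gaps
$\log n$, and we allow $O(n/(\log\log n)^{\beta})$ for any $\beta>2$.
Examples show that the theorem is false if either assumption is dropped.
\end{quote}

\section{Introduction}

An almost sure limit theorem recovers a limit law from the logarithmic averages
of a single realization. The subject began with partial sums, in the work of
Brosamler (1988), Schatte (1988) and Lacey and Philipp (1990). For the partial
maxima $M_k$ of an i.i.d.\ sequence, Fahrner and Stadtm\"uller (1998) and Cheng,
Peng and Qi (1998) showed that weak convergence of $(M_k-b_k)/a_k$ to a
nondegenerate law $G$ implies
\[
\frac1{\log n}\sum_{k=1}^n\frac1k\,\ind_{\{M_k\le a_kx+b_k\}}\to G(x)\quad a.s.
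\]
Berkes and Cs\'aki (2001) found a general principle behind such results, and
Cs\'aki and Gonchigdanzan (2002) treated stationary normal sequences. Normal
random fields were studied by Choi (2010) and by Tan and Wang (2014).

Pereira and Tan (2017) stated a version for general nonstationary fields on
$\mathbb Z_+^2$, under a mixing condition $D^*$. Their argument estimates a
covariance for every pair of rectangles, sums over the possible relative
positions of the pair, and invokes a strong law of Tan and Wang (2014). Zheng
and Tan (2023, Remark 2.2) observed that it applies $D^*$ to a rectangle and an
L-shaped set, a pair that $D^*$ does not cover. Their own theorem, which allows
missing observations, uses a new mixing condition covering such pairs and
assumes $n_1=O(n_2)$.

We avoid these pairs altogether. The double average is an average of row
averages, and also an average of column averages. Each description gives a
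one-dimensional bound on its standard deviation, and the product of the two
bounds is small enough for almost sure convergence. Thus the original mixing
coefficient suffices, and $n_1/n_2$ is unrestricted. This reduction is the new
step. The one-dimensional covariance estimate and the passage through a
subsequence are standard; see Lacey and Philipp (1990), Berkes and Cs\'aki
(2001) and Cs\'aki and Gonchigdanzan (2002).

Let $\mathbf X=\{X_\bi\}_{\bi\in\mathbb Z_+^2}$ be a random field. For
$\bn=(n_1,n_2)$ put $\bR_\bn=\{1,\dots,n_1\}\times\{1,\dots,n_2\}$, and let
$u_{\bn,\bi}$, $\bi\in\bR_\bn$, be real levels. We write $\bn\to\binf$ when
$\min(n_1,n_2)\to\infty$, and $a\ll b$ for $a=O(b)$. For $I\subseteq\bR_\bn$ set
\[
B_\bn(I)=\bigcap_{\bi\in I}\{X_\bi\le u_{\bn,\bi}\},\qquad
B_\bn=B_\bn(\bR_\bn),\qquad
\mu_\bn(I)=\sum_{\bi\in I}P(X_\bi>u_{\bn,\bi}).
\]
For events we write $\Cov(A,B)=P(A\cap B)-P(A)P(B)$. We say that $J$
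\emph{follows $I$ with gap $m$ in direction} $d\in\{1,2\}$ if $j_d-i_d\ge m$ for
all $\bi\in I$ and $\bj\in J$. The assumption on the marginals is that, for some
constant $C$ and all large $n_1,n_2$,
\begin{equation}\label{marg}
P(X_\bi>u_{\bn,\bi})\le \frac{C}{n_1n_2},\qquad \bi\in\bR_\bn .
\end{equation}

The limit of $P(B_\bn)$ is governed by two conditions of Pereira and Ferreira
(2005, 2006), which build on H\"usler (1986) and Leadbetter and Rootz\'en
(1998). The first concerns distant sets.

\begin{definition}
Let $k_{n_d}$ and $l_{n_d}$, $d=1,2$, be sequences of positive integers with
$k_{n_d}\to\infty$ and $k_{n_d}l_{n_d}/n_d\to0$. Let $\Delta^{(d)}_\bn$ be the
maximum of $|\Cov(B_\bn(I),B_\bn(J))|$ over $I,J\subseteq\bR_\bn$ such that $J$
follows $I$ with gap $l_{n_d}$ in direction $d$. Condition $D$ holds if
\[
k_{n_1}\Delta^{(1)}_\bn+k_{n_1}k_{n_2}\Delta^{(2)}_\bn\to0
\qquad\text{as }\bn\to\binf.
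\]
\end{definition}

The second uses the same numbers $k_{n_d}$ and rules out clusters of
exceedances.

\begin{definition}
Let $\mathcal E_\bn$ consist of the sets $I\subseteq\bR_\bn$ with
$\mu_\bn(I)\le\mu_\bn(\bR_\bn)/(k_{n_1}k_{n_2})$. Condition $D'$ holds if
\[
k_{n_1}k_{n_2}\max_{I\in\mathcal E_\bn}\ \sum_{\bi,\bj\in I,\ \bi\ne\bj}
P(X_\bi>u_{\bn,\bi},\,X_\bj>u_{\bn,\bj})\to0\qquad\text{as }\bn\to\binf.
\]
\end{definition}

The resulting Poisson approximation is due to Pereira and Ferreira (2005).
Pereira and Tan quote it. We include its proof, by the usual blocking method, so
that our argument is complete.

\begin{prop}\label{poisson}
If \eqref{marg}, $D$ and $D'$ hold and $\mu_\bn(\bR_\bn)\to\tau\in[0,\infty)$,
then $P(B_\bn)\to e^{-\tau}$.
\end{prop}

Section 2 states the theorem, and Section 3 shows why its two implicit
assumptions are needed. The proofs follow in Appendices A and B.

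\section{Main result}

The mixing condition of Pereira and Tan compares events defined by two different
families of levels.

\begin{definition}
Let $m_{n_d}=o(n_d)$, $d=1,2$, be sequences of positive integers. Let
$\alpha_\bn$ be the maximum of $|\Cov(B_\bk(I),B_\bn(J))|$ over nonempty
$I,J\subseteq\bR_\bn$ such that $J$ follows $I$ with gap $m_{n_d}$ in some
direction $d$, where $\bk$ is the coordinatewise maximum of $I$. Condition $D^*$
holds if, for some $\epsilon>0$,
\[
\alpha_\bn\ll(\log n_1\log n_2)^{-(1+\epsilon)}\qquad\text{as }\bn\to\binf.
\]
\end{definition}

\begin{theorem}\label{main}
Suppose that \eqref{marg} holds and that $D^*$ holds with gaps satisfying
\begin{equation}\label{gap}
m_{n_d}\ll n_d\,(\log\log n_d)^{-\beta},\quad d=1,2,\qquad
\text{for some }\beta>2 .
\end{equation}
Then
\begin{equation}\label{centred}
\lim_{\bn\to\binf}\frac1{\log n_1\log n_2}\sum_{\bk\in\bR_\bn}
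\frac{\ind_{B_\bk}-P(B_\bk)}{k_1k_2}=0\quad a.s.
\end{equation}
If also $D$ and $D'$ hold and $\mu_\bn(\bR_\bn)\to\tau\in[0,\infty)$, then
\begin{equation}\label{limit}
\lim_{\bn\to\binf}\frac1{\log n_1\log n_2}\sum_{\bk\in\bR_\bn}
\frac{\ind_{B_\bk}}{k_1k_2}=e^{-\tau}\quad a.s.
\end{equation}
\end{theorem}

Assertion \eqref{limit} is Theorem 2.1 of Pereira and Tan (2017). Two of our
hypotheses are absent from their displayed statement but are part of their
argument. First, their Appendix A begins by setting $m_{n_d}=\log n_d$, which is
a special case of \eqref{gap}. Second, they introduce $D^*$ as a strengthening
of $D$, and they use $D$ when they quote the Poisson approximation. Zheng and
Tan (2023) also set $m_{n_d}=\log n_d$ in their proof, and they list $D$ as a
separate hypothesis, as we do.

In the stationary case with constant levels, \eqref{marg} is automatic.

\begin{corollary}
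Let $\mathbf X$ be stationary, let $u_{\bn,\bi}=u_\bn$, and suppose that
$n_1n_2P(X_{(1,1)}>u_\bn)\to\tau\in[0,\infty)$. If $D$, $D'$, $D^*$ and
\eqref{gap} hold, then so does \eqref{limit}.
\end{corollary}

\section{The two implicit assumptions}

Without either of the two assumptions just discussed, the statement is false.
The following examples show this. They play no part in the proof of
Theorem \ref{main}. In both, $k_{n_d}m_{n_d}/n_d\to0$, as Pereira and Tan
require.

\begin{ex}\label{exgap}
There are a field and levels satisfying \eqref{marg}, $D$, $D'$ and $D^*$, with
$m_{n_d}\sim n_d/\log\log n_d$ and $\tau=0$, for which \eqref{limit} fails almost
surely.
\end{ex}

So \eqref{gap} cannot be relaxed to $m_{n_d}=o(n_d)$, or even to $\beta=1$. We
make no claim about $1<\beta\le2$.

\begin{ex}\label{exD}
There are a field and levels satisfying \eqref{marg}, $D'$ and $D^*$, with
$m_{n_d}=1$ and $\tau=2$, for which the limit in \eqref{limit} is $e^{-1}$.
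This field would even satisfy $D$ if both sets in the definition of
$\Delta^{(d)}_\bn$ were required to lie in $\mathcal E_\bn$.
\end{ex}

The last assertion explains why $\mathcal E_\bn$ restricts the sets in $D'$ but
not those in the mixing coefficients.

\section*{Appendix A: Proofs for Sections 1 and 2}

\noindent\textbf{Proof of Theorem \ref{main}:}
Let $\rho(t)=(\log\log t)^{-\beta}$. Fix $n_0$ so large that $\rho(t)\log t$ is
increasing and at least $1$ for $t\ge n_0$, and that for $n_1,n_2\ge n_0$ we
have \eqref{marg} and
\[
\alpha_\bn+m_{n_d}/n_d\ll\rho(n_d),\qquad d=1,2 .
\]
The indices with $\min(k_1,k_2)<n_0$ have total weight
$O(1/\log n_1+1/\log n_2)$ in our averages, so we may ignore them. Put
$\xi_\bk=\ind_{B_\bk}-P(B_\bk)$ and
\[
T_\bn=\frac1{\log n_1\log n_2}\sum_{r=n_0}^{n_2}\frac1r
\sum_{s=n_0}^{n_1}\frac{\xi_{(s,r)}}{s}.
\]

\emph{One row.} Let $r\ge n_0$ and $n_0\le s\le t$. Write $m_t$ for the gap in
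direction $1$, and let $J=\{\bi\in\bR_{(t,r)}:i_1\ge s+m_t\}$. This set is empty
or follows $\bR_{(s,r)}$ with gap $m_t$, so
$|\Cov(B_{(s,r)},B_{(t,r)}(J))|\le\alpha_{(t,r)}$. By \eqref{marg}, the event
$B_{(t,r)}$ is obtained from $B_{(t,r)}(J)$ by removing an event of probability
at most $C(s+m_t)/t$. Hence
\[
|E\,\xi_{(s,r)}\xi_{(t,r)}|\le\alpha_{(t,r)}+C\,\frac{s+m_t}{t}
\ll\frac st+\rho(t),
\]
and so, uniformly in $r$,
\[
E\Big(\sum_{s=n_0}^{n_1}\frac{\xi_{(s,r)}}s\Big)^2
\ll\sum_{t=n_0}^{n_1}\sum_{s\le t}\frac{s/t+\rho(t)}{st}
\ll\sum_{t=n_0}^{n_1}\frac{1+\rho(t)\log t}{t}
\ll\rho(n_1)\log^2n_1 .
\]

\emph{Rows and columns.} The triangle inequality in $L^2$, applied to the sum
over $r$, gives $\|T_\bn\|_2\ll\rho(n_1)^{1/2}$. Exchanging the coordinates
gives $\|T_\bn\|_2\ll\rho(n_2)^{1/2}$. The product of these bounds is
\begin{equation}\label{var}
E\,T_\bn^2\ll(\log\log n_1\,\log\log n_2)^{-\beta/2}.
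\end{equation}

\emph{A subsequence.} Choose $\gamma\in(2/\beta,1)$ and let
$N_p=\lceil\exp\exp(p^\gamma)\rceil$. By \eqref{var},
$E\,T_{(N_p,N_q)}^2\ll(pq)^{-\beta\gamma/2}$, which is summable over $p$ and $q$.
Therefore $T_{(N_p,N_q)}\to0$ a.s.\ as $p,q\to\infty$. Let
$H_p=\sum_{s\le N_p}1/s$. As $\gamma<1$, we have $H_{p+1}\sim H_p\sim\log N_p$.
For $N_p\le n_1<N_{p+1}$ and $N_q\le n_2<N_{q+1}$, the bound $|\xi_\bk|\le1$
gives
\[
|T_\bn|\le|T_{(N_p,N_q)}|+\frac{H_{p+1}H_{q+1}-H_pH_q}{\log N_p\log N_q}
\longrightarrow0\quad a.s.
\]
This proves \eqref{centred}. Under the remaining hypotheses the bounded array
$P(B_\bk)$ tends to $e^{-\tau}$ by Proposition \ref{poisson}. So do its
logarithmic averages, and \eqref{limit} follows. \qed

\bigskip
\noindent\textbf{Proof of Proposition \ref{poisson}:}
Write $\mu=\mu_\bn$, $K=k_{n_1}k_{n_2}$, $\varepsilon_d=k_{n_d}l_{n_d}/n_d$ and
\[
\delta(I)=|P(B_\bn(I))-e^{-\mu(I)}|.
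\]
We must show that $\delta(\bR_\bn)\to0$.

Let $W\subseteq\bR_\bn$ be a rectangle of full length $n_d$ in direction $d$, and
put $k=k_{n_d}$, $l=l_{n_d}$. For $0\le r<k$ let $c_r$ be the least integer
$c\ge1$ with $\mu(\{\bi\in W:i_d\le c\})\ge r\mu(W)/k$, and let $c_k=n_d+1$. The
possibly empty slices
\[
W_r=\{\bi\in W:\ c_{r-1}+l\le i_d<c_r\},\qquad 1\le r\le k,
\]
satisfy $\mu(W_r)\le\mu(W)/k$, follow one another with gap $l$, and miss at most
$\varepsilon_d|W|$ points of $W$. Discard those points using \eqref{marg}, and
split off the slices one at a time. Since
$|\prod a_r-\prod b_r|\le\sum|a_r-b_r|$ for numbers in $[0,1]$, we get
\[
\delta(W)\le\sum_{r}\delta(W_r)+k_{n_d}\Delta_\bn^{(d)}
+2C\varepsilon_d\frac{|W|}{n_1n_2}.
\]
Apply this to $\bR_\bn$ with $d=1$, and then to each slice with $d=2$. We obtain
at most $K$ rectangles $V\in\mathcal E_\bn$ with
\[
\delta(\bR_\bn)\le\sum_V\delta(V)+k_{n_1}\Delta^{(1)}_\bn+K\Delta^{(2)}_\bn
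+2C(\varepsilon_1+\varepsilon_2)=\sum_V\delta(V)+o(1),
\]
by $D$. Finally, compare both terms of $\delta(V)$ with $1-\mu(V)$.
Bonferroni's inequalities and $D'$ give, uniformly in $V$,
\[
\delta(V)\le\sum_{\bi,\bj\in V,\ \bi\ne\bj}
P(X_\bi>u_{\bn,\bi},\,X_\bj>u_{\bn,\bj})+\mu(V)^2=o(1/K).
\]
Hence $\delta(\bR_\bn)\to0$. \qed

\section*{Appendix B: Proofs for Section 3}

Intervals of indices below consist of integers.

\medskip
\noindent\textbf{Proof of Example \ref{exgap}:}
Take events $A_p$ with $P(A_p)=1/p$, $p\ge1$, and uniform random points $U_a$ of
$L_a=[2^a,2^{a+1})$, $a\ge2$, all independent. Set $Y_i=1$ if, for some $a$,
$i=U_a$ and $A_{\lfloor\log_2a\rfloor}$ occurs. Set $Y_i=0$ otherwise. Let
$(A',Y')$ be an independent copy of $(A,Y)$, and put $X_\bi=Y_{i_1}Y'_{i_2}$.
For large $t$ take, in both directions,
\[
l_t=m_t=\lceil t/\log\log t\rceil,\qquad k_t=\lfloor(\log\log t)^{1/2}\rfloor,
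\]
and let $a(t)=\lfloor\log_2m_t\rfloor-1$ and $p(t)=\lfloor\log_2a(t)\rfloor$.
Put $u_{\bn,\bi}=0$ if $n_1,n_2$ are large and
$\bi\in L_{a(n_1)}\times L_{a(n_2)}$. Put $u_{\bn,\bi}=1$ otherwise.

We have $|L_{a(t)}|>m_t/4$ and $p(t)\asymp\log\log t$, so $P(Y_i=1)\ll1/t$ for
$i\in L_{a(t)}$. This gives \eqref{marg}. Also
$\mu_\bn(\bR_\bn)=1/(p(n_1)p(n_2))\to0$. There is at most one exceedance in
$\bR_\bn$, so $D'$ holds. Since $L_{a(t)}\subseteq[1,m_t)$, the event $B_\bn(J)$
is certain whenever $J$ follows a nonempty set with gap $m_{n_d}$ in direction
$d$. All the mixing coefficients therefore vanish, and $D$ and $D^*$ hold.

For large $k_1,k_2$, the complement of $B_\bk$ is $A_{p(k_1)}\cap A'_{p(k_2)}$.
For large $p$, the set $\{t:p(t)=p\}$ is an interval $[s_p,t_p]$ with
$\log_2s_p\sim2^p$ and $\log_2t_p\sim2^{p+1}$. It carries asymptotically half of
$\sum_{t\le t_p}1/t$. So on $A_p\cap A'_q$ the average in \eqref{limit} at
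$\bn=(t_p,t_q)$ is at most $3/4+o(1)$. By the second Borel--Cantelli lemma,
infinitely many $A_p$ and infinitely many $A'_q$ occur almost surely. The lower
limit of the averages is thus at most $3/4$, whereas $e^{-\tau}=1$. \qed

\bigskip
\noindent\textbf{Proof of Example \ref{exD}:}
Cut each box $[a^2,(a+1)^2)\times[b^2,(b+1)^2)$, $a,b\ge1$, into its rows if
$a\ge b$ and into its columns if $a<b$. Call the pieces cells. The cell
containing $\bi$ has $2\lfloor\max(i_1,i_2)^{1/2}\rfloor+1$ points. For each cell
$c$ choose a uniform pair of distinct points of $c$ and a variable $Z_c$ with
$P(Z_c\le x)=x^{|c|}$ for $0\le x\le1$, all choices being independent. Let
$X_\bi=Z_c$ at the two chosen points and $X_\bi=0$ on the rest of $c$.

Write $N=\max(n_1,n_2)$ and $v=n_1n_2$. Call $\bi\in\bR_\bn$ active if
$\max(i_1,i_2)>\sqrt N$. Put $u_{\bn,\bi}=1-1/v$ at active points and
$u_{\bn,\bi}=1$ at the others, which number at most $v/\sqrt N$. At an active
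point of a cell $c$ the exceedance probability is
\[
\frac2{|c|}\big(1-(1-1/v)^{|c|}\big).
\]
This is at most $2/v$, and it is uniformly asymptotic to $2/v$ because
$|c|\le3\sqrt N$. So \eqref{marg} holds and $\tau=2$.

A horizontal or vertical line between lattice points splits $O(\min(n_1,n_2))$
of the cells meeting $\bR_\bn$. These cells contain $O(v/\sqrt N)$ points. If the
line separates $I$ from $J$, deleting those points from $J$ makes the two
families of variables independent. Hence $\alpha_\bn\ll N^{-1/2}$ with
$m_{n_d}=1$, and $D^*$ holds. By the same count, the cells made up entirely of
active points cover $v(1+o(1))$ points, so
\[
P(B_\bn)=(1-1/v)^{v(1+o(1))}+o(1)\to e^{-1}.
\]
By \eqref{centred}, the averages in \eqref{limit} tend to $e^{-1}$ almost surely.

Now take $k_t=\lceil t/\log(t+1)\rceil$, $l_t=1$ and $K=k_{n_1}k_{n_2}$. A set in
$\mathcal E_\bn$ has $O(v/K)$ active points, and $v/K\ll\log^2N$. Two distinct
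active points are both exceedances with probability at most $2/((|c|-1)v)$ if
they share a cell $c$, and at most $4/v^2$ otherwise. Both bounds are
$O(N^{-1/4}/v)$. Thus, uniformly in $I,J\in\mathcal E_\bn$,
\[
\sum_{\bi\in I,\ \bj\in J,\ \bi\ne\bj}
P(X_\bi>u_{\bn,\bi},\,X_\bj>u_{\bn,\bj})\ll\frac{v}{K^2N^{1/4}}=o(1/K).
\]
Taking $I=J$ gives $D'$. For disjoint $I,J\in\mathcal E_\bn$, the quantity
$|\Cov(B_\bn(I),B_\bn(J))|$ is at most this sum plus $\mu_\bn(I)\mu_\bn(J)$, and
so is $o(1/K)$. This proves the last assertion. \qed

\end{document}
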